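# On the Optimal Switching Sequences of Hybrid Systems with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hybrid Minimum Principle (HMP) gives optimality conditions along a prescribed switching sequence, and the number of sequences generally grows exponentially with the number $L$ of events. This paper studies which sequences can be optimal. The systems may be nonlinear and may have autonomous and controlled switchings, jumps and dimension changes. Every event allowed by the automaton is assumed feasible, at bounded cost, throughout an operating region, and the fixed-sequence problems are assumed to have exponentially fading memory. Each type of event carries a fixed discount factor, which gives ordinary discounting when dwell times are prescribed.

Let the discount rate be positive and outside a set of Hausdorff dimension zero. Then, for all constants added to the switching costs outside a closed set of codimension at least one, every optimal sequence follows one of finitely many periodic patterns, apart from boundedly many events at its ends. The number of candidate sequences is therefore bounded independently of $L$ and of the initial state in the region. Without discounting, periodicity can fail for an open set of switching costs. For strongly connected automata, however, the event counts then follow rational frequencies with bounded error, again outside a closed set of codimension at least one. Fading memory is verified for contracting systems without continuous inputs and for stable uniformly convex problems at small discount rates.

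## I. Introduction

The Hybrid Minimum Principle carries Pontryagin's necessary conditions over to systems with both continuous and discrete states. In the form established by Pakniyat and Caines [1], it supplies explicit boundary conditions for the adjoint process and the Hamiltonian at switchings with jumps, costs and changes of dimension. A hybrid optimal control problem (HOCP) is thereby reduced to a multiple-point boundary value problem, provided that the sequence of discrete states has been specified. The versions of Clarke and Vinter [2], Sussmann [3], Shaikh and Caines [4], and Garavello and Piccoli [5] likewise compare trajectories with a common sequence. An exponentially large search over sequences remains.

The purpose of this paper is to prove that this search typically collapses for systems with fading memory. The dynamics, the running costs and the state dependence of the switching costs are held fixed. The only parameters are a discount rate $\rho$ and one constant $\kappa_\sigma$ added to each switching cost. Under the feasibility and fading memory assumptions A0–A3 below, we obtain two results.

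1. For almost every $\rho>0$ and almost every $\kappa$, a list of sequences whose size is bounded independently of the number of events contains all optimal sequences from all initial states in the operating region. Over an infinite horizon these sequences are eventually periodic (Theorem IV.1).
2. For $\rho=0$, a strongly connected automaton and almost every $\kappa$, optimal sequences use each event with a locally constant rational frequency, up to a bounded error (Theorem V.1).

Within control theory, Hybrid Dynamic Programming [6], [7] determines the sequence, but requires value functions on the whole state space. Mode insertion [8] improves a given sequence locally. The pruning methods of Lincoln and Rantzer [9] and of Zhang, Hu and Abate [10] retain finitely many candidates at the price of a tolerance in the cost. Recent work includes tree search for switched linear-quadratic regulation [11] and the study of infinite-horizon value functions of piecewise affine systems [12]. In the scalar discounted problem solved by Dance and Silander [13], the optimal sequences are governed by mechanical words, which need not be periodic. The reduction obtained here is exact and holds in any dimension.

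A second line of work concerns typical periodicity in ergodic optimization, conjectured by Hunt and Ott [14]. Bousch [15] treated a particular one-parameter family. Contreras [16], Bochi and Zhang [17], and Gao, Shen and Zhang [18] proved genericity or prevalence of periodic optimizers in infinite-dimensional spaces of cost functions. Nogueira, Pires and Rosales [19] proved almost sure asymptotic periodicity for families of piecewise affine contractions of an interval. The proofs in [18] and [19] rely on one-dimensional bounds for the entropy or the number of itineraries. The closest counterpart of Theorem V.1 is Aubry's complete devil's staircase, proved by Shi and Xue [20] for twist maps with uniformly hyperbolic minimizers. We know of no earlier result giving the conclusions of Theorems IV.1 and V.1 for a general fixed system with only these finitely many parameters.

The main difficulty is that no subexponential bound on the number of relevant sequences is available. When two optimal sequences separate after a long common stretch, $\kappa$ is confined to a very thin slab, but there are too many slabs for a union bound. We show that an exceptional $\kappa$ lies in a subexponentially small *fraction*, at least, of all the slabs in one of countably many families. The number of slabs then cancels from the estimate.

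Several tools are borrowed. The bound on small values of exponential sums is of the kind used for Bernoulli convolutions [22]. Section V uses the standard sub-action construction (see [16]) and the short-cycle argument of Bressaud and Quas [21]. The estimate in Section VI belongs to discounted turnpike theory [23]. Proofs are included in each case.

Dwell times may be free in both theorems, in which case the final time is free as well. Two situations are not covered: real-time discounting with optimized dwell times, and systems in which the continuous state restricts the choice of the next event.

Sections II and III define the systems and the control problems. Section IV states and proves the finiteness theorem, and Section V treats undiscounted costs. Section VI verifies the fading memory assumption and derives a consequence for linear-quadratic problems. Section VII gives examples that delimit the results, and Section VIII applies them to a linearized vehicle with transmission.

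## II. Hybrid Systems

**Definition 1.** A *hybrid system* consists of the following data, adapted from [1].

**A0:** The *automaton* is a finite directed graph with vertex set $Q$, the *discrete states*, and edge set $\Sigma$, the *events*. Loops and parallel edges are allowed, and at least one event leaves each vertex. We write $r=|\Sigma|$.

Each $q\in Q$ has a state space $\mathbb R^{n_q}$, an input set $U_q$ and a vector field $f_q$. An event $\sigma$ from $q$ to $q'$ has a jump map $\xi_\sigma:\mathbb R^{n_q}\to\mathbb R^{n_{q'}}$. It is either controlled, or autonomous with a switching manifold in $\mathbb R^{n_q}$. □

**Definition 2.** Let $\sigma$ lead from $q$ to $q'$. A *$\sigma$-stage* from the hybrid state $h=(q,x)$ is an admissible solution of $\dot x=f_q(x,u)$ on an interval $[0,\tau)$ which starts at $x$ and is terminated by $\sigma$. It ends at $h'=(q',\xi_\sigma(x(\tau-)))$. An *execution* is a concatenation of stages. □

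Admissibility may include any condition that involves a single stage. Examples are input and state constraints, bounds on $\tau$, and termination at the first arrival on a switching manifold. A loop with the identity jump map represents a sampling period without switching.

**A1:** There are non-empty sets $X_q\subset\mathbb R^{n_q}$ such that, for every event $\sigma$ from $q$ to $q'$ and every $x\in X_q$, a $\sigma$-stage from $(q,x)$ exists, and all such stages end in $X_{q'}$. The disjoint union $X$ of these sets is the *operating region*. □

A *word* is a finite or infinite path in the automaton, $|w|$ is its length, and a *factor* is a block of consecutive events. Whenever words are concatenated, or paired with an initial state, their endpoints are understood to match. Throughout, $\dim$ denotes Hausdorff dimension.

## III. Hybrid Optimal Control Problems

The cost of a $\sigma$-stage is
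$$
\ell=\int_0^\tau l_q(t,x(t),u(t))\,dt+c_\sigma(x(\tau-)). \tag{1}
$$
Fix numbers $d_\sigma>0$ and a rate $\rho\ge0$, and put $\beta(w)=\exp(-\rho\sum_jd_{w_j})$. Let $d_{\min}$ and $d_{\max}$ be the extreme values of $d_\sigma$. For $\kappa\in\mathbb R^r$, an execution with word $w=w_1\cdots w_L$, stage costs $\ell_j$ and final state $h_L$ has the cost
$$
J_\kappa=\sum_{j=1}^L\beta(w_1\cdots w_{j-1})\,(\ell_j+\kappa_{w_j})+\beta(w)\,g(h_L). \tag{2}
$$
If $\rho>0$, then $L=\infty$ is allowed, and the last term is omitted in that case.

The functions $l_q$ and $c_\sigma$ may depend on $\rho$ in any way. The usual discounted functional is obtained when each $\sigma$-stage has duration $d_\sigma$, and $l_q$ and $c_\sigma$ contain the factors $e^{-\rho t}$ and $e^{-\rho d_\sigma}$.

**A2:** The terminal cost $g$ is bounded on $X$. The infimum of the costs of the $\sigma$-stages from $h$ is a bounded function of $\sigma$ and $h\in X$. □

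### A. Fixed and Free Sequences

**Definition 3.** Let $v_\kappa(h,w)$ be the infimum of (2) over the executions from $h$ with word $w$. For the empty word it equals $g(h)$. A word is an *optimal sequence* from $h$ if it minimizes $v_\kappa(h,\cdot)$ among the words of the same length. □

The evaluation of $v_\kappa(h,w)$ is the kind of problem addressed by the HMP. Denoting the coordinate vectors of $\mathbb R^r$ by $\mathbf e_\sigma$, we have
$$
v_\kappa(h,w)=v_0(h,w)+\kappa\cdot N(w),\qquad N(w)=\sum_j\beta(w_1\cdots w_{j-1})\,\mathbf e_{w_j}. \tag{3}
$$
Moreover $v_\kappa(\cdot,\sigma w)=\kappa_\sigma+T_\sigma v_\kappa(\cdot,w)$, where
$$
T_\sigma G(h)=\inf\{\ell+\beta(\sigma)G(h')\} \tag{4}
$$
and the infimum is over the $\sigma$-stages from $h$. These operators are monotone and multiply additive constants by $\beta(\sigma)$. Hence, for a finite word $p$ ending at $q$,
$$
m\le v_\kappa(\cdot,w)-v_\kappa(\cdot,w')\le m'\ \text{ on }X_q
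\quad\Longrightarrow\quad
m\le\frac{v_\kappa(\cdot,pw)-v_\kappa(\cdot,pw')}{\beta(p)}\le m'. \tag{5}
$$

### B. Fading Memory

The marginal cost of appending a word $b$ to a word $a$ is
$$
M(h;a,b)=\frac{v_0(h,ab)-v_0(h,a)}{\beta(a)}.
$$

**A3:** There are $C<\infty$ and $0<\gamma<1$ such that
$$
|M(h;a,b)-M(h';a,b)|\le C\gamma^{|a|} \tag{6}
$$
for all finite words $ab$ and all $h,h'\in X$ with the discrete state at which $ab$ starts. □

The gradient of $v_0(\cdot,w)$ is the initial adjoint of the HMP under the usual regularity conditions (see [7]). Thus A3 expresses that the initial adjoint is insensitive to remote events, even after discounting is compensated. The assumption concerns fixed sequences only and does not involve $\kappa$.

## IV. The Finiteness Theorem for Switching Sequences

**Theorem IV.1.** *Given the automaton and the numbers $d_\sigma$, there is a set $\mathcal R\subset(0,\infty)$ with $\dim\mathcal R=0$ and the following property. Let $\rho\in(0,\infty)\setminus\mathcal R$, and consider any HOCP satisfying A0–A3 at this rate. Then there is a closed set $\mathcal E\subset\mathbb R^r$ with*
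$$
\dim\mathcal E\le r-1
$$
*such that each $\kappa\notin\mathcal E$ admits an integer $n_0$ and a finite set $\mathcal P$ of two-sided periodic words for which the following holds. For every $h\in X$ and every $L\le\infty$, every optimal sequence of length $L$ from $h$ has the form*
$$
p\,w\,s,\qquad |p|,|s|\le n_0,\qquad w\text{ a factor of a member of }\mathcal P, \tag{7}
$$
*where $s$ is absent if $L=\infty$. The same $n_0$ and $\mathcal P$ serve throughout a neighbourhood of $\kappa$.*

*In particular, for $\kappa\notin\mathcal E$, the number of sequences of length $L$ that are optimal from some state in $X$ is bounded independently of $L$. The infinite-horizon value function on $X$ is the minimum of $v_\kappa(\cdot,\omega)$ over finitely many eventually periodic words $\omega$.* □

*Proof.* Part A derives a necessary condition on optimal sequences in which the actual continuous state does not appear. Part B shows that, if infinitely many two-sided words satisfy this condition, then a large fraction of the possible branchings occur among them. Part C converts this into the dimension bounds. Part D obtains (7) and the closedness of $\mathcal E$.

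### A. A necessary condition on the sequence

Fix $\rho>0$ and enlarge $\gamma<1$ so that $\gamma\ge e^{-\rho d_{\min}}$. By A2 and a geometric series, there is $B$ such that $|v_\kappa(h,s)-g(h)|\le B(1+|\kappa|)$ for every finite or infinite word $s$. By (5),
$$
|v_\kappa(h,ws)-v_\kappa(h,w)|\le B(1+|\kappa|)\,\beta(w). \tag{8}
$$
Thus $v_\kappa(h,\cdot)$ is continuous on the compact space of infinite words, and optimal sequences exist for every $L\le\infty$.

A *fork of order $n$* is an ordered pair $\pi=(ab,ab')$ of words of length $3n$ with $n\le|a|<2n$ and $b_1\ne b'_1$. Choose a reference state $h_q$ in each $X_q$. For a fork starting at $q$, define
$$
D_\kappa(\pi)=\frac{v_\kappa(h_q,ab)-v_\kappa(h_q,ab')}{\beta(a)}
=D_0(\pi)+\kappa\cdot\big(N(b)-N(b')\big). \tag{9}
$$
Put $C_1=2B+2C$. A word $w$ of length $3n$ is *dominated at $\kappa$* if some fork $\pi=(w,w')$ satisfies
$$
D_\kappa(\pi)>C_1(1+|\kappa|)\gamma^n. \tag{10}
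$$

**Lemma IV.2.** *No optimal sequence contains a dominated factor.*

*Proof.* Consider a word $pws$, where $w=ab$ starts at $q$ and satisfies (10) with $w'=ab'$. By A0, $w'$ has a continuation $s'$ with $|s'|=|s|$.

By A3, replacing $h_q$ in (9) by any $h\in X_q$ changes the quotient by at most $2C\gamma^n$. Since $|b|=|b'|>n$, (8) shows that appending $s$ and $s'$ changes it by at most $2B(1+|\kappa|)\gamma^n$. Hence $v_\kappa(\cdot,ws)-v_\kappa(\cdot,w's')$ has a positive lower bound on $X_q$. By (5), $pw's'$ is strictly better than $pws$ from every initial state. □

Let $K_\kappa$ be the set of two-sided words without dominated factors. It is a *subshift*, that is, a closed shift-invariant set. It is non-empty by Lemma IV.2 and compactness.

For a subshift $K$, let $K[n]$ be its set of factors of length $n$. Let $F_n(K)$ be the set of forks of order $n$ with both words in $K[3n]$. Exchanging the two words of a fork reverses the sign of (9), so
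$$
|D_\kappa(\pi)|\le C_1(1+|\kappa|)\gamma^n\qquad\text{for all }\pi\in F_n(K_\kappa). \tag{11}
$$
We define
$$
\mathcal E=\{\kappa: K_\kappa\text{ is infinite}\}.
$$

### B. The abundance of forks

A subshift is of *finite type* if it is defined by prescribing the allowed factors of one length. There are only countably many such subshifts. The entropy of a subshift $K$ is $\chi=\lim n^{-1}\log|K[n]|$, and submultiplicativity gives $|K[n]|\ge e^{\chi n}$ for every $n$ (see [24]).

**Lemma IV.3.** *For every infinite subshift $K$ and every $\epsilon>0$, there is a subshift of finite type $Y\supset K$ such that*
$$
|F_n(K)|\ge e^{-\epsilon n}|F_n(Y)|>0\qquad\text{for all large }n.
$$

*Proof.* Take $0<\delta<\epsilon/7$, with $\delta<\chi/5$ if $\chi>0$. Choose $k\ge2$ with $|K[k]|<e^{(\chi+\delta)k}$. Let $Y$ consist of the two-sided words all of whose factors of length $k$ belong to $K[k]$. For large $n$,
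$$
|K[n]|\le|Y[n]|\le|K[k]|^{\lceil n/k\rceil}\le e^{(\chi+\delta)n}.
$$
A fork is determined by its first word and the last $2n$ events of its second word. Therefore
$$
|F_n(Y)|\le e^{5(\chi+\delta)n}. \tag{12}
$$

Suppose that $\chi=0$. If $|K[n+1]|=|K[n]|$ for some $n$, then each factor of length $n$ has a unique extension on either side, and $K$ is finite. Hence, for every $n$, some factor of length $n$ has two extensions to the right. Continuing both within $K$ gives a fork. Thus $|F_n(K)|\ge1$, which suffices by (12).

Suppose that $\chi>0$. By the Cauchy–Schwarz inequality, the number of ordered pairs in $K[3n]$ that agree in their first $n$ events is at least
$$
|K[3n]|^2/|K[n]|\ge e^{(5\chi-\delta)n}.
$$
The number that agree in their first $2n$ events is at most
$$
|K[3n]|\,|K[n]|\le e^{4(\chi+\delta)n}.
$$
The remaining pairs are forks. Since $\delta<\chi/5$, there are at least $e^{(5\chi-2\delta)n}$ of them for large $n$. Comparison with (12) finishes the proof. □

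The next lemma exploits this abundance. Its conclusion does not depend on the sizes of the families involved.

**Lemma IV.4.** *For each $n$, let $(Z_{n,\pi})_{\pi\in F_n}$ be a finite non-empty family of subsets of a fixed Euclidean space. Suppose that, for large $n$, each set can be covered by $Ae^{\zeta n}$ balls of radius $Ae^{-\alpha n}$, where $A,\alpha>0$ and $\zeta\ge0$. Then the points that belong to at least $e^{-\epsilon n}|F_n|$ of these sets, for infinitely many $n$, form a set of dimension at most $(\zeta+\epsilon)/\alpha$.*

*Proof.* Each $Z_{n,\pi}$ meets $O(e^{\zeta n})$ cubes of a grid of mesh $e^{-\alpha n}$. By counting incidences, only $O(e^{(\zeta+\epsilon)n})$ cubes meet at least $e^{-\epsilon n}|F_n|$ of the sets. For any $n_1$, these cubes for $n\ge n_1$ cover the points in question. The sum of the $t$-th powers of their diameters tends to zero as $n_1\to\infty$ whenever $\alpha t>\zeta+\epsilon$. □

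### C. The exceptional parameters

Let $\Psi_\pi(\rho)$ be the coefficient of $\kappa_{b_1}$ in (9). It is a finite exponential sum which depends only on $\pi$ and the numbers $d_\sigma$. Since $b'_1\ne b_1$, its extension to complex arguments satisfies
$$
|\Psi_\pi(z)-1|\le2\sum_{j\ge1}e^{-jd_{\min}\operatorname{Re}z},\qquad\operatorname{Re}z>0. \tag{13}
$$
This coefficient can vanish. The following lemma, proved in the Appendix, controls its small values.

**Lemma IV.5.** *For each compact interval $I\subset(0,\infty)$ there are $m\in\mathbb N$ and $c>0$ such that, for every fork $\pi$ and every $0<\eta<c$, the set $\{\rho\in I:|\Psi_\pi(\rho)|<\eta\}$ can be covered by $m$ intervals of radius $(\eta/c)^{1/m}$.*

For an integer $i\ge1$, let $\mathcal R_i$ be the set of $\rho>0$ for which some infinite subshift of finite type $Y$ satisfies
$$
\big|\{\pi\in F_n(Y):|\Psi_\pi(\rho)|<e^{-n/i}\}\big|\ge e^{-2n/i^2}|F_n(Y)| \tag{14}
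$$
for infinitely many $n$. For each $Y$, apply Lemmas IV.5 and IV.4 with $\zeta=0$, $\alpha=1/(im)$ and $\epsilon=2/i^2$. As there are countably many $Y$, this gives $\dim(\mathcal R_i\cap I)\le2m/i$. Consequently
$$
\mathcal R=\bigcup_{i_0\ge1}\ \bigcap_{i\ge i_0}\mathcal R_i
$$
has dimension zero. It depends only on the automaton and the $d_\sigma$.

Now let $\rho\notin\mathcal R$. There are arbitrarily large $i$ with $\rho\notin\mathcal R_i$. Fix one for which
$$
\alpha_i=\log(1/\gamma)-1/i>0,
$$
and fix a ball $\mathcal B\subset\mathbb R^r$. For a fork $\pi$ of order $n$ with $|\Psi_\pi(\rho)|\ge e^{-n/i}$, let $Z_{n,\pi}$ be the set of $\kappa\in\mathcal B$ that satisfy the inequality in (11). For other forks, let $Z_{n,\pi}$ be empty.

By (9), $Z_{n,\pi}$ lies in a slab of width $O(e^{-\alpha_in})$. It can therefore be covered by $O(e^{(r-1)\alpha_in})$ balls of radius $e^{-\alpha_in}$, uniformly in $\pi$.

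Let $\kappa\in\mathcal E\cap\mathcal B$, and choose $Y\supset K_\kappa$ by Lemma IV.3 with $\epsilon=1/i^2$. Inequality (14) fails for all large $n$. By (11), the fraction of $\pi\in F_n(Y)$ with $\kappa\in Z_{n,\pi}$ is thus at least
$$
e^{-n/i^2}-e^{-2n/i^2}\ge e^{-2n/i^2}
$$
for all large $n$. Applying Lemma IV.4 to each of the countably many $Y$, we obtain
$$
\dim(\mathcal E\cap\mathcal B)\le r-1+\frac{2}{i^2\alpha_i}.
$$
Letting $i\to\infty$ and exhausting $\mathbb R^r$ by balls gives $\dim\mathcal E\le r-1$.

### D. The finite list of sequences

Let $\kappa\notin\mathcal E$ and put $\mathcal P=K_\kappa$. Being finite and shift-invariant, $\mathcal P$ consists of periodic words. Let $k$ be a common period. Each member of $\mathcal P$ is determined by any $k$ consecutive coordinates. Hence a word of length at least $k+1$, all of whose factors of length $k+1$ lie in $\mathcal P[k+1]$, is a factor of a member of $\mathcal P$.

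There is $n_1$ such that every word of length $2n_1+k+1$ without dominated factors has its central $k+1$ events in $\mathcal P[k+1]$. Otherwise, a limit of counterexamples would belong to $K_\kappa$ and yet contain a factor outside $\mathcal P[k+1]$.

Only finitely many words have length at most $2n_1+k+1$, and inequality (10) is strict and continuous in $\kappa$. Those dominated at $\kappa$ therefore remain dominated at all nearby $\kappa'$, and the same $n_1$ serves for $\kappa'$. It follows that $K_{\kappa'}\subset\mathcal P$, so $\mathcal E$ is closed.

Lemma IV.2 now gives (7) with $n_0=n_1+k+1$, where $w$ may be empty for short sequences. There are boundedly many choices of $p$ and $s$, and at most $|\mathcal P|$ choices of $w$ of a given length. The last assertions follow, and the proof of the theorem is complete. ∎

The proof also provides a procedure. For $n=2,3,\dots$, form the graph whose edges are the words of length $n$ without dominated factors, each joining its first $n-1$ events to its last $n-1$ events. Stop when the edges lying on two-sided paths form disjoint cycles. By Part D this occurs for every $\kappa\notin\mathcal E$. The test uses the constants in (10) and finitely many fixed-sequence values at the reference states, and requires no grid in the continuous state space. No bound on its running time is asserted.

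## V. Undiscounted Costs

When $\rho=0$, the vector $N(w)$ counts the occurrences of each event. Section VII shows that optimal sequences can then be aperiodic for an open set of $\kappa$. Their counts nevertheless behave like those of a periodic sequence.

**Theorem V.1.** *Let $\rho=0$, let A0–A3 hold, and let the automaton be strongly connected. There are a closed set $\mathcal E_0\subset\mathbb R^r$ with $\dim\mathcal E_0\le r-1$ and a locally constant map $\nu:\mathbb R^r\setminus\mathcal E_0\to\mathbb Q^r$ such that*
$$
|N(w)-|w|\,\nu(\kappa)|\le C_\kappa \tag{15}
$$
*for every $\kappa\notin\mathcal E_0$ and every finite optimal sequence $w$ from any state in $X$. The constant $C_\kappa$ is independent of $w$ and of the initial state.* □

*Proof.* Part A expresses the optimal costs as ergodic sums. Part B approximates their minimal mean by short cycles. Part C shows that the frequencies of the best cycles stabilize.

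### A. The minimal mean cost

Let $\omega=\cdots\omega_{-1}\omega_0$ be a left-infinite word. Consider the smallest closed interval containing the numbers $M(h;\omega_{-n}\cdots\omega_{-1},\omega_0)$ as $h$ varies. These intervals are nested by (5) and have length at most $C\gamma^n$ by A3. Let $\psi(\omega)$ be their common point, and put $\psi_\kappa(\omega)=\psi(\omega)+\kappa_{\omega_0}$.

The function $\psi_\kappa$ is bounded, and its values at two words that share their last $n$ events differ by $O(\gamma^n)$. Telescoping the marginal costs gives
$$
v_\kappa(h,w)=\sum_{j=1}^{|w|}\psi_\kappa(\omega w_1\cdots w_j)+O(1) \tag{16}
$$
for every past $\omega$ of $w$.

Let $\Phi(\kappa)$ be the infimum of the means of $\psi_\kappa$ along periodic words. It is finite and concave. With $C_2$ locally bounded in $\kappa$, we have
$$
v_\kappa(h,w)\ge|w|\Phi(\kappa)-C_2,\qquad\min_{|w|=L}v_\kappa(h,w)\le L\Phi(\kappa)+C_2. \tag{17}
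$$
For the first inequality, close $w$ to a cycle with at most $|Q|$ further events and use (16). For the second, take a periodic word with mean at most $\Phi(\kappa)+1/L$. One of its windows of length $L$ has sum at most $L\Phi(\kappa)+1$. Reach the start of that window with at most $|Q|$ events, and truncate the result to length $L$.

### B. Approximation by short cycles

Let $\Phi_n(\kappa)$ be the least mean among words of period at most $n$. We claim that, for each $\kappa$ and each $k$,
$$
0\le\Phi_n(\kappa)-\Phi(\kappa)\le n^{-k}\qquad\text{for all large }n. \tag{18}
$$
This is the estimate of Bressaud and Quas [21], whose argument we reproduce.

Let $S(\omega)$ be the infimum of the sums of $\psi_\kappa-\Phi(\kappa)$ along finite continuations of $\omega$, including the empty one. By (16) and (17), $S$ is bounded. Its values at words that share their last $n\ge1$ events differ by $O(\gamma^n)$. The function
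$$
\bar\psi(\omega\sigma)=\psi_\kappa(\omega\sigma)-\Phi(\kappa)+S(\omega\sigma)-S(\omega)
$$
has the same regularity and is non-negative. The infimum of its periodic means is zero, so there are arbitrarily long windows on which its sum is arbitrarily small. By compactness, the two-sided words along which it vanishes form a non-empty subshift $K$. Denote its entropy by $\chi$.

Form a graph on $K[m]$ with an edge from $a$ to $b$ whenever $ab\in K[2m]$. Suppose that it has no closed walk of length at most $2j$. A walk through $j$ vertices then has no repeated vertex. It is also determined by its set of vertices, since two walks visiting a pair in opposite orders would produce a closed walk of length at most $2j$. Hence
$$
e^{\chi mj}\le|K[mj]|\le\binom{|K[m]|}{j}\le\Big(\frac{e\,|K[m]|}{j}\Big)^j,
$$
which forces $j\le e\,|K[m]|e^{-\chi m}=e^{o(m)}$.

There is therefore a periodic word of period $e^{o(m)}$ all of whose factors of length $m$ lie in $K[m]$. Along it, $\bar\psi=O(\gamma^m)$. Taking $m=\lceil(k+1)\log n/\log(1/\gamma)\rceil$ proves (18).

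### C. Stabilization of the frequencies

Words of period at most $n$ have at most $(n+1)^r$ frequency vectors, and two distinct ones are at distance at least $n^{-2}$. For such a vector $\nu$, let $A_n(\nu)$ be the least mean of $\psi$ among the words of period at most $n$ with frequency $\nu$. Then
$$
\Phi_n(\kappa)=\min_\nu\{A_n(\nu)+\kappa\cdot\nu\}. \tag{19}
$$

Fix $k>2$. Let $Z_n$ be the set where two of the affine functions in (19) differ by at most $(n-1)^{-k}$. It is a union of $O(n^{2r})$ slabs of width $O(n^{2-k})$. Covering bounded parts of these slabs by balls of radius $n^{2-k}$ gives
$$
\dim\Big(\limsup_nZ_n\Big)\le r-1+\frac{2r+1}{k-2}.
$$

Let $\kappa\notin\limsup Z_n$, and let $\nu_n$ attain the minimum in (19). The number $A_n(\nu_{n-1})+\kappa\cdot\nu_{n-1}$ lies between $\Phi_n(\kappa)$ and $\Phi_{n-1}(\kappa)$. By (18) and the definition of $Z_n$, we have $\nu_n=\nu_{n-1}$ for all large $n$. The eventual value $\nu$ is rational. Passing to the limit in
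$$
\Phi_n(\kappa')\le\Phi_n(\kappa)+(\kappa'-\kappa)\cdot\nu
$$
shows that it is a supergradient of $\Phi$ at $\kappa$. Since $k$ is arbitrary, the points without a rational supergradient form a set of dimension at most $r-1$.

For each $\nu\in\mathbb Q^r$, the points at which $\nu$ is a supergradient are the maximizers of $\Phi(\kappa)-\kappa\cdot\nu$. They form a closed convex set, whose boundary has dimension at most $r-1$. Let $\mathcal E_0$ be the complement of the union of the interiors of these sets. Then $\mathcal E_0$ is closed and $\dim\mathcal E_0\le r-1$. Near each $\kappa\notin\mathcal E_0$, the function $\Phi$ is affine with a rational gradient $\nu(\kappa)$.

Finally, let $w$ be optimal at such a $\kappa$. Apply the first inequality in (17) at nearby points $\kappa'$ and the second at $\kappa$. By (3),
$$
(\kappa'-\kappa)\cdot\big(N(w)-|w|\nu(\kappa)\big)\ge-2C_2
$$
for all $\kappa'$ in a ball around $\kappa$. This implies (15). ∎

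## VI. Systems with Fading Memory

Suppose first that there is no continuous input and that each stage is determined by its event and its initial state. Assume that $X$ is bounded and that the stage costs and $g$ are Lipschitz. Assume also that the state map $\varphi_a$ along a word $a$ has Lipschitz constant $O(\gamma^{|a|})$ for some $\gamma<1$. Then $v_0(\cdot,b)$ is Lipschitz uniformly in $b$, and
$$
M(h;a,b)=v_0(\varphi_a(h),b)-g(\varphi_a(h)).
$$
Thus A3 holds for these *contracting systems*, linear or not, at every $\rho\ge0$.

With continuous inputs, the optimal state anticipates future events, and a different argument is needed. Write
$$
\Gamma F(x,x')=F(x)+F(x')-2F\big(\tfrac12(x+x')\big).
$$

**Definition 4.** A HOCP satisfying A0–A2 is *stable and uniformly convex* if the sets $X_q$ are compact and convex and
$$
T_\sigma G(x)=\inf_{z\in Z_\sigma}\{\ell_\sigma(x,z)+\beta(\sigma)G(y)\},\qquad y=A_\sigma x+B_\sigma(z)\in X_{q'}.
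$$
Here $Z_\sigma$ is a closed bounded convex subset of a Hilbert space, $B_\sigma$ is continuous and affine, and $\ell_\sigma$ is continuous. In addition, there are $\Lambda\ge1$, $\mu>0$ and $0<\gamma_0<1$ such that:

(i) $\|A_{w_n}\cdots A_{w_1}\|\le\Lambda\gamma_0^n$ for every word of length $n$;

(ii) the functions $F=\ell_\sigma(\cdot,z)$ and $F=g$ are uniformly Lipschitz and satisfy $0\le\Gamma F(x,x')\le\Lambda|x-x'|^2$;

(iii) $\Gamma\ell_\sigma((x,z),(x',z'))\ge\mu|y-y'|^2$, where $y,y'$ are the corresponding end states. □

**Proposition VI.1.** *A stable and uniformly convex HOCP satisfies A3 whenever $\rho\ge0$ and*
$$
e^{-\rho d_{\max}}>1-\mu(1-\gamma_0^2)^2\Lambda^{-5}. \tag{20}
$$

*Proof.* Put $\Lambda_1=\Lambda^3/(1-\gamma_0^2)$ and $\Lambda_2=\Lambda^5/(1-\gamma_0^2)^2$.

Fix the parameters $z$ along a word $b$. By (i) and (ii), the total cost is a uniformly Lipschitz function of the initial state, with $\Gamma\le\Lambda_1|x-x'|^2$. Both bounds pass to the infimum $v_0(\cdot,b)$. This function is also convex, since the costs are jointly convex and the dynamics are affine.

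Let $|a|=n\ge1$ and $0\le\theta\le1$. Define
$$
W_n=(1-\theta)g+\theta v_0(\cdot,b),\qquad W_{j-1}=T_{a_j}W_j.
$$
The same reasoning gives $0\le\Gamma W_j(x,x')\le\Lambda_2|x-x'|^2$. The infima are attained by convexity and weak compactness.

Let $(x_j)$ and $(x'_j)$ be optimal trajectories for this problem, and put $\Gamma_j=\Gamma W_j(x_j,x'_j)$. The average of the two optimal parameters is admissible from the average state. Hence (iii) gives
$$
\Gamma_{j-1}\ge\mu|x_j-x'_j|^2+\beta(a_j)\Gamma_j\ge\gamma^{-2}\Gamma_j,\qquad
\gamma^{-2}:=\mu/\Lambda_2+e^{-\rho d_{\max}}.
$$
By (20), $\gamma<1$. Therefore
$$
\mu|x_n-x'_n|^2\le\Gamma_{n-1}\le\Lambda_2\gamma^{2(n-1)}|x_0-x'_0|^2. \tag{21}
$$

As a function of $\theta$, $W_0(x_0)$ is a minimum of affine functions with bounded slopes. Wherever it is differentiable, its derivative is the slope of a minimizing one. Integration yields
$$
M(h;a,b)=\int_0^1\big(v_0(\cdot,b)-g\big)(x_n^\theta)\,d\theta,
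$$
where $x_n^\theta$ is the optimal end state from $h$. Inequality (6) follows from (21), the uniform Lipschitz bound and the boundedness of $X$. For empty $a$, it follows directly from the Lipschitz bound. ∎

Definition 4 allows free autonomous switching times. For example, let $\dot x=u$ and $l_q=\frac12(|u|^2+k_q^2)$ with $k_q>0$. Let $Z_\sigma$ be a compact convex part of an affine switching manifold disjoint from $X_q$, and suppose that segments from $X_q$ to $Z_\sigma$ meet no switching manifold before their ends. Minimizing over the input and the duration gives
$$
\ell_\sigma(x,z)=k_q|z-x|+c_\sigma(z).
$$
With $g=0$, affine jump maps taking $Z_\sigma$ into $X_{q'}$, and smooth strongly convex switching costs, conditions (i)–(iii) hold with $A_\sigma=0$.

**Corollary VI.2.** *Let the vector fields be affine and controllable, the inputs unconstrained, the jump maps affine, and the events controlled with prescribed durations. Let the running and switching costs be non-negative quadratic polynomials, discounted at rate $\rho$, and let the running costs have positive definite Hessians in $(x,u)$. Then there is $\rho^*>0$ with the following property. For $\rho\in(0,\rho^*)\setminus\mathcal R$ and $\kappa$ outside a set of dimension at most $r-1$, the infinite-horizon value function is, on each bounded set, the minimum of finitely many quadratic polynomials. Each is the value of an eventually periodic sequence.*

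*Proof.* Take $g=0$ and $\rho\le1$. Write the input of a stage as $u=P_\sigma x+z$ with $z\in L^2$, where the input $P_\sigma x$ depends linearly on $x$ and steers the linear part of the dynamics from $x$ to zero. Then $A_\sigma=0$.

The quadratic part of the stage cost dominates the squared $L^2$ norms of the state and input variations. It therefore dominates the squared $H^1$ norm of the state variation, and hence its squared end values. Thus (iii) and the second-order bound in (ii) hold with constants independent of $\rho$. The same estimate, and the choice $z=0$ in all stages, give respectively
$$
\ell_\sigma\ge\mu'(|y|^2+\|z\|^2)-C_\rho,\qquad 0\le v_0(x,w)\le\Lambda'|x|^2+C_\rho,
$$
with $\mu',\Lambda'>0$ independent of $\rho$ and $w$.

Along an execution that is optimal for a finite word, the remaining costs $V_j$ consequently satisfy
$$
V_{j-1}\ge(\mu'/\Lambda'+e^{-\rho d_{\max}})V_j-C'_\rho.
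$$
Choose $\rho^*$ so that this factor exceeds one and (20) holds for $\rho<\rho^*$. For initial states in a bounded set, the $V_j$, and hence the parameters $z$, are then bounded uniformly in the word.

We may thus restrict $z$ to a large ball, and take large balls for the $X_q$, without changing the values on that set. This remains true for infinite words. Indeed, since the costs are non-negative, the unrestricted value lies between the values of the finite prefixes and the restricted value, which is their limit.

Proposition VI.1 and Theorem IV.1 now apply. Each fixed-sequence value is a limit of quadratic polynomials and is therefore quadratic. A countable exhaustion by bounded sets finishes the proof. ∎

## VII. Analytic Examples

Each example has one discrete state, two controlled events $0$ and $1$, unit durations, no continuous input, and $l_q=g=0$.

### A. The Dimension Bound and the Role of Fading Memory

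If the switching costs $c_\sigma$ vanish, every sequence is optimal on the line $\kappa_0=\kappa_1$. The bound $r-1$ is therefore attained in both theorems.

Next let $\dot x=(-x_2,x_1)$ on the unit circle, with identity jumps and switching costs $c_0=1+x_1$ and $c_1=1-x_1$. The events do not influence the state, so an optimal sequence selects the cheaper event at every step. Rotation by one radian is equidistributed. For $|\kappa_1-\kappa_0|<2$, event $1$ therefore has frequency
$$
\frac1\pi\arccos\frac{\kappa_1-\kappa_0}{2},
$$
which is irrational for almost every such $\kappa$. Both theorems thus fail if A3 is omitted.

### B. An Exceptional Discount Rate

Let $X=[0,1]$, $\dot x=-(\log3)x$ and $\xi_\sigma(x)=x+2\sigma/3$. A stage maps $x$ to $y=(x+2\sigma)/3$. The last $k$ events determine which of $2^k$ disjoint closed intervals contains the state. Choose the switching costs so that a stage costs $c(y)$, with $c$ smooth. The system is contracting, so A0–A3 hold.

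Take $\beta=e^{-\rho}$ with $\beta+\beta^2=1$. Then $N(100)=N(011)=(1,1)$. Call a word *legal* if it is a factor of a concatenation of these two blocks.

In a concatenation, the successive differences modulo two follow the repeated pattern $1,0,*$. The three phases $(1,0,*)$, $(0,*,1)$ and $(*,1,0)$ are mutually exclusive. Hence four consecutive events determine the position within a block, and a word of length at least five is legal if all its factors of length five are legal.

Let $c=0$ on the intervals of the legal words of length five, and $c=1$ on those of the other words of length five. Start in the interval that records the last five events of $100100$. A first illegal event costs one unit in current value, whereas the total saving through $\kappa$ from then on is at most $|\kappa_0-\kappa_1|/(1-\beta)$.

For $|\kappa_0-\kappa_1|<1-\beta$, the optimal infinite sequences are therefore exactly the uncountably many concatenations of the two blocks. Thus $\mathcal R$ cannot be omitted from Theorem IV.1.

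### C. Aperiodicity Without Discounting

Keep these dynamics and take $\rho=0$. The Thue–Morse sequence is a concatenation of the blocks $01$ and $10$. It contains neither $01010$ nor $10101$, and no word occurs in it three times consecutively. Let $c\ge0$ be smooth and vanish exactly on the compact set of states whose ternary digits record a past in the Thue–Morse subshift.

Call a word of length six *forbidden* if it does not occur in this sequence. Completing a forbidden word costs at least some $c_*>0$.

In a word of length at least six without forbidden factors, successive pairs $00$ or $11$ start at most four positions apart. They lie in a common Thue–Morse factor, so their distance is even. Apart from at most two end events, the word is thus a concatenation of $01$ and $10$. Cutting an arbitrary word inside each of its $n$ forbidden factors gives
$$
|N_0-N_1|\le5(n+1).
$$
For $|\kappa_0-\kappa_1|<c_*/5$, every execution with $L$ events therefore satisfies
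$$
J_\kappa\ge\tfrac12L(\kappa_0+\kappa_1)+\tfrac12\sum_{j=1}^Lc(x_j)-\tfrac12c_*.
$$

Thue–Morse words cost $\frac12L(\kappa_0+\kappa_1)+O(1)$, since their states approach the zero set of $c$ exponentially. Hence $\sum_jc(x_j)$ is bounded along optimal sequences, uniformly in $L$. Along any periodic word, $c$ has positive mean. Optimal sequences can thus follow a given periodic word only for a bounded number of events, and (7) fails on an open set of $\kappa$. The frequencies are locked at $(\frac12,\frac12)$, in agreement with Theorem V.1.

## VIII. Vehicle with Transmission

Consider a linearized, fully actuated version of the powertrain in [1]. In each of the two fixed gears the state is the vehicle speed, and during an upshift or a downshift it has two components.

An upshift begins with the controlled jump $x\mapsto(k_1x,0)$. Both components must then be positive until the first arrival at $x^{(1)}=0$, where the autonomous jump $(x^{(1)},x^{(2)})\mapsto k_2x^{(2)}$ engages the second gear. Here $k_1,k_2>0$, and downshifts are symmetric. Each fixed gear also has a loop that keeps it engaged.

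Let the vector fields be affine, with unconstrained inputs and input matrices of full row rank. Prescribe the stage durations, and require the speed at each event to lie in a compact interval of positive numbers. Take running and switching costs as in Corollary VI.2, and $g=0$.

Let $\ell_\sigma(x,y)$ be the infimal cost of a stage from $x$ to $y$, so that $A_\sigma=0$ and $z=y$ in Definition 4. Linear interpolation gives feasibility at bounded cost. The path constraints are convex, so the positive definiteness of the running cost gives (iii).

To verify (ii) for an upshift, take a nearly optimal path from the speed $x$. Its $H^1$ norm is uniformly bounded. Multiply its first component by $x'/x$, and correct the input through a right inverse of the input matrix. This produces an admissible path from the speed $x'$ to the same $y$, whose cost is a quadratic polynomial in $x'$ with bounded coefficients. Both bounds in (ii) follow. Scaling the second component gives continuity in $y$. Downshifts are treated symmetrically, and in a fixed gear one adds a linear function of time to the path.

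Proposition VI.1 therefore applies at all sufficiently small rates, including zero. For small positive $\rho\notin\mathcal R$ and almost every $\kappa$, only finitely many infinite gear schedules are optimal over the whole range of initial speeds, and each is eventually periodic. For $\rho=0$ and almost every $\kappa$, the optimal number of shifts among $L$ events is a rational multiple of $L$ up to a bounded error.

## Appendix: Proof of Lemma IV.5

Let $I=[\rho_1,\rho_2]$. By (13), there is a real $z_0>\rho_2$ with $|\Psi_\pi(z_0)|\ge\frac12$ for every fork. Consider the discs centred at $z_0$ with radii
$$
R_1=z_0-\rho_1<R_2<R_3=z_0-\rho_1/2.
$$
The smallest contains $I$. On the largest, (13) gives a bound $|\Psi_\pi|\le A$ independent of $\pi$.

Let $z_1,\dots,z_k$ be the zeros of $\Psi_\pi$ in the closed middle disc, counted with multiplicity. By Jensen's formula,
$$
k\le\frac{\log(2A)}{\log(R_3/R_2)}.
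$$
Choose an integer $m\ge1$ exceeding this bound, and write
$$
\Psi_\pi(z)=E(z)\prod_{j=1}^k(z-z_j).
$$
The maximum principle gives $|E|\le A(R_3-R_2)^{-k}$ on the largest disc, and $|E(z_0)|\ge\frac12R_2^{-k}$. Since $k\le m$, there is $A'$ independent of $\pi$ with $|E|\le A'$ on that disc and $|E(z_0)|\ge1/A'$.

The function $\log(A'/|E|)$ is non-negative and harmonic in the middle disc, and is at most $2\log A'$ at its centre. Harnack's inequality bounds it on the smallest disc. Hence there is $c>0$, independent of $\pi$, such that
$$
|\Psi_\pi(\rho)|\ge c\prod_{j=1}^k|\rho-z_j|,\qquad\rho\in I.
$$
If $|\Psi_\pi(\rho)|<\eta<c$, then $k\ge1$, and for some $j$,
$$
|\rho-\operatorname{Re}z_j|<(\eta/c)^{1/k}\le(\eta/c)^{1/m}.
$$
This is the required covering. ∎
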